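\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}

\begin{document}
\title[Dense range of stochastic heat flows]{Dense range and approximate controllability of stochastic heat equations with analytic noise and a generic adapted potential}
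\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $\mathrm{d}y-\Delta y\dd t=-ay\dd t+by\dd W$ on the torus, with bounded adapted coefficients that are uniformly analytic in space. The noise coefficient $b$ is fixed and otherwise arbitrary. We prove that for a residual set of adapted potentials $a$, in a Banach space of analytic fields with the supremum norm, the uncontrolled solutions with deterministic initial data $\Lambda\cos(Kx_1)$ are dense at time $T$ among all square integrable random states. For these potentials one drift control gives approximate controllability from every space--time set of positive measure, even if the control is switched off long before $T$. On an open set the control can be taken deterministic. A solution of the adjoint backward equation is determined by the mean of its initial state. In particular, accumulation of the control set at the terminal time, which was recently asserted to be necessary for approximate controllability in the analytic class, is generically not necessary. The proof uses a small feedback potential to keep the solution at high frequency until the target has been revealed.
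\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

\subsection*{Motivation and deterministic background}

The heat semigroup has dense range. For this reason a deterministic heat equation that is null controllable is also approximately controllable, and it does not matter when the control acts. For a stochastic equation the targets are random variables, and they depend on the noise up to the terminal time $T$. A control that stops at a time $t_1<T$ knows nothing about the noise on $(t_1,T)$. One therefore expects approximate controllability to fail for such a control, and to fail all the more for a control that is not random at all.

This paper shows that the expectation is wrong for generic equations with adapted analytic coefficients. The uncontrolled flow maps the \emph{deterministic} initial data onto a dense subspace of the space of \emph{all random} terminal states. Nothing of this kind can happen for a linear stochastic differential equation in finite dimension, where the image is finite dimensional.

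Steering a random system by a deterministic input is related to two other problems. In averaged control \cite{LZu} only the mean of the state is steered. In ensemble control one input steers a family of systems, and generic results are known for ordinary differential equations \cite{ABS}. There the parameter is present in the equation from the start. Here the parameter is a Brownian path, and the coefficients may not anticipate it.

\subsection*{Stochastic controllability and the terminal time}

Tang and Zhang \cite{TZ} proved null controllability of forward stochastic parabolic equations with two controls, see also \cite{LZ}. L\"u \cite{Lu} used a single drift control when the lower order coefficients do not depend on the space variable. For that equation he showed that approximate controllability holds exactly when the control times accumulate at $T$ in measure, so that it is not implied by null controllability.

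L\"u and Wang \cite{LW} obtained null and approximate controllability on the torus for a space-dependent analytic noise coefficient, with a drift control acting up to time $T$. Huang and Liu \cite{HL} showed that null controllability can fail in every Gevrey class of order larger than one. Other classes of noise are considered in \cite{HP}.

Our starting point is the work of Liu and Wu \cite{LiuWu}. They allow an adapted analytic potential and prove null controllability from every measurable set $D\subset\T^n\times(0,T)$ of positive measure. They also prove approximate controllability under the condition
\begin{equation}\label{eq:acc}
\abs{D\cap(\T^n\times(T-\delta,T))}>0\qquad\text{for all }\delta\in(0,T),
\end{equation}
and \cite[Theorem~2.4]{LiuWu} asserts that \eqref{eq:acc} is necessary throughout the analytic class.

\subsection*{Contributions and comparison with existing work}

We fix any bounded adapted noise coefficient that is uniformly analytic in space, for instance $b=\cos x_1$. The three theorems hold for a residual set of adapted analytic potentials. This set contains potentials of arbitrarily small norm.

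Theorem \ref{thm:dense} states that the flow has dense range. More precisely, the positive multiples of the solutions issued from the functions $\cos(Kx_1)$ are already dense, and no linear combination is needed.

Theorem \ref{thm:unique} is the dual statement. A solution of the backward stochastic equation whose mean vanishes at the initial time is identically zero.

Theorem \ref{thm:approx} states that approximate controllability holds if and only if $\abs D>0$. If $D$ has an interior point, deterministic controls suffice. The approximate controllability results of \cite{Lu,LW,LiuWu} use random controls that act arbitrarily close to $T$. Theorem \ref{thm:approx} disproves the necessity assertion of \cite[Theorem~2.4]{LiuWu}, and Remark \ref{rem:gap} locates the gap in its proof. It also shows that the criterion of \cite{Lu}, which is correct in its setting, does not survive small adapted perturbations of the potential on the torus. Proposition \ref{prop:rigid} gives two classes of equations for which \eqref{eq:acc} is necessary, so the theorems cannot hold for every potential.

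The main step is Proposition \ref{prop:steer}. We start from a wave of very high frequency and very large amplitude. We keep it at high frequency until the target is known, and then convert it into the target by a small potential. The difficulty is that a space-dependent coefficient moves energy to lower frequencies, where it decays more slowly and soon dominates. Such an instability of high frequencies is studied by Hairer and Rosati \cite{HR}. We remove the leaked energy by feedback, and pay for it by lowering the frequency $K$ by about $\log K$ in each time interval of length about $1/K$. Since $\int^\infty\dd K/(K\log K)=\infty$, the frequency can be kept large for any finite time. The amplitude is at most $\exp(CK^2/\log K)$, while the feedback fails with probability at most $C\exp(-cK^2/\sqrt{\log K})$. This margin gives convergence in mean square.

Several tools come from elsewhere. The moving complex translation is that of \cite{LW}, also used in \cite{LiuWu}. The removal of the noise by an exponential factor goes back to Doss \cite{Doss} and Sussmann \cite{Suss}. Passing from one Fourier mode to another by adjusting a coefficient is familiar from counterexamples to unique continuation \cite{Plis,Mesh}. The same divergent integral governs the time steps of \cite{HL}, in a different construction. The final category argument is the usual one for universal families \cite{GE}.

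\subsection*{Organisation}

Section \ref{sec:formulation} states the results. Section \ref{sec:aux} constructs the feedback. Section \ref{sec:proof} deduces the theorems and proves Proposition \ref{prop:rigid}.

\section{Problem formulation and main results}\label{sec:formulation}

\subsection{Notation and the equations}

Let $n\ge1$, $T>0$ and $\T^n=(\R/2\pi\mathbb Z)^n$. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\norm\cdot$ of $L^2=L^2(\T^n)$ refer to the normalised Lebesgue measure. Let $W$ be a scalar Brownian motion on a complete probability space, and let $(\F_t)$ be its augmented natural filtration. The space of targets is the separable real Hilbert space
\[
\HH=L^2_{\F_T}(\Omega;L^2(\T^n;\R)).
\]

\begin{definition}[Analytic fields]\label{def:class}
For $\varrho>0$, let $A_\varrho$ consist of the real functions on $\T^n$ that have a bounded holomorphic extension to $\{\zeta\in\C^n:\max_j\abs{\operatorname{Im}\zeta_j}<\varrho\}$, normed by the supremum of the modulus of the extension. Let $\A_\varrho$ be the Banach space of progressively measurable real fields $f$ on $\Omega\times(0,T)\times\T^n$ with
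\[
\norm f_{\A_\varrho}=\operatorname*{ess\,sup}_{(\omega,t)}\norm{f(\omega,t,\cdot)}_{A_\varrho}<\infty .
\]
Let $\A^0_\varrho$ be the closure in $\A_\varrho$ of the fields that are trigonometric polynomials in $x$ of bounded degree.
\end{definition}

Truncation of Fourier series shows that $\A_{\varrho'}\subset\A^0_\varrho$ for $\varrho'>\varrho$. For $a,b\in\A_\varrho$ and a measurable set $D\subset\T^n\times(0,T)$ we consider
\begin{equation}\label{eq:ctrl}
\dd y-\Delta y\dd t=(-ay+\chi_Du)\dd t+by\dd W(t),\qquad y(0)=y_0\in L^2,
\end{equation}
where $u$ is progressively measurable and $\E\int_0^T\norm u^2\dd t<\infty$. The equation is \emph{approximately controllable} if, for every $y_0$, the states $y(T)$ obtained by varying $u$ are dense in $\HH$. We write $U_a(t,s)v$ for the solution with $u=0$ and $y(s)=v\in L^2_{\F_s}(\Omega;L^2)$. The adjoint equation is
\begin{equation}\label{eq:bwd}
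\dd z+\Delta z\dd t=(az-bZ)\dd t+Z\dd W(t),\qquad z(T)=\eta\in\HH .
\end{equation}
Both equations have unique solutions, $y$ and $z$ belong to $L^2(\Omega;C([0,T];L^2))$, and a solution $y$ on $[s,T]$ satisfies
\begin{equation}\label{eq:dual}
\E\langle y(T),\eta\rangle-\E\langle y(s),z(s)\rangle=\E\int_s^T\langle\chi_Du,z\rangle\dd t .
\end{equation}
For these standard facts see \cite[Chapters~3 and 4]{LZ}.

\subsection{Main results}

In this subsection we fix $0<r<R$, a noise coefficient $b\in\A_R$, and a countable set $\Sigma\subset[0,T)$ that contains the rational numbers of $[0,T)$.

\begin{theorem}[Dense range of the flow]\label{thm:dense}
There is a dense $G_\delta$ subset $\mathcal G$ of $\A^0_r$ with the following property. For every $a\in\mathcal G$, every $s\in\Sigma$ and every $j\in\mathbb N$, the set
\[
\big\{\Lambda\,U_a(T,s)\cos(Kx_1):\ \Lambda>0,\ K\in\mathbb N,\ K\ge j\big\}
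\]
is dense in $\HH$. In particular $U_a(T,0):L^2(\T^n;\R)\to\HH$ has dense range.
\end{theorem}

\begin{theorem}[Uniqueness from the mean at one time]\label{thm:unique}
Let $a\in\mathcal G$ and $s\in\Sigma$, and let $(z,Z)$ solve \eqref{eq:bwd}. If $\E z(s)=0$, or merely $\langle\E z(s),\cos(Kx_1)\rangle=0$ for all large $K$, then $z$ and $Z$ vanish on $[0,T]$.
\end{theorem}

\begin{theorem}[Approximate controllability]\label{thm:approx}
Let $a\in\mathcal G$ and let $D\subset\T^n\times(0,T)$ be measurable.
\begin{enumerate}
\item Equation \eqref{eq:ctrl} is approximately controllable if and only if $\abs D>0$.
\item Suppose that there is $s\in\Sigma$ with
\begin{equation}\label{eq:near}
\abs{D\cap(\T^n\times(s-\delta,s+\delta))}>0\qquad\text{for all }\delta>0 .
\end{equation}
Then \eqref{eq:ctrl} is approximately controllable by deterministic controls $u\in L^2(D)$.
\end{enumerate}
\end{theorem}

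Condition \eqref{eq:near} holds whenever $D$ contains the product of a spatial set of positive measure and an open time interval. For any prescribed $D$ with $\abs D>0$ it can be arranged by adding one point to $\Sigma$. The set $\mathcal G$ then depends on that point.

\subsection{Reachable sets that are not dense}

\begin{proposition}[Two classes in which the terminal time matters]\label{prop:rigid}
Let $a,b\in\A_\varrho$ for some $\varrho>0$ and assume that \eqref{eq:acc} fails. Then \eqref{eq:ctrl} is not approximately controllable in each of the following cases.
\begin{enumerate}
\item $a=0$, and $b$ is a trigonometric polynomial in $x$ of bounded degree.
\item $n=1$, and $a$ and $b$ are deterministic and independent of time.
\end{enumerate}
\end{proposition}

\subsection{Remarks}

\begin{remark}[The necessity assertion of Liu and Wu]\label{rem:gap}
For $a\in\mathcal G$ the pair $(a,b)$ satisfies the assumptions of \cite{LiuWu} with width $r$. Theorem \ref{thm:approx} with $D=\T^n\times(0,T/2)$ therefore contradicts the necessity part of \cite[Theorem~2.4]{LiuWu}. The proof given there prescribes $Z=1$ and solves \eqref{eq:bwd} forward in time from the value zero. In that direction the equation is ill posed, and the energy estimate used for it omits the positive term $2\norm{\nabla z}^2$ from an upper bound. The construction does work in case (1) of Proposition \ref{prop:rigid}, and we use it there. This gap does not affect the observability estimate, the null controllability theorem or the sufficiency of \eqref{eq:acc} in \cite{LiuWu}.
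\end{remark}

\begin{remark}[Scope]
The potentials that we construct are random and time dependent, even when $b$ is neither. We do not know whether the flow can have dense range when both coefficients are deterministic. We give no estimate of the control cost for $a\in\mathcal G$. The noise coefficient is never modified.
\end{remark}

\section{Auxiliary results}\label{sec:aux}

In this section $0<r<R$ and $a_0,b\in\A_R$ are fixed, and solutions may be complex-valued. Put
\[
\sigma=\frac{R-r}{5},\qquad r_j=r+j\sigma\quad(j=1,\dots,4).
\]
The letters $C$ and $c$ denote positive constants that do not depend on frequencies, amplitudes or sample points.

\subsection{Complex translations}

Write $k=(k_1,k')\in\mathbb Z^n$ and $E_K=e^{iKx_1}$. For a formal series $f=\sum_kf_ke^{ik\cdot x}$ and $\rho\in\R$ define
\[
\Tr_\rho f=\sum_ke^{-\rho k_1}f_ke^{ik\cdot x},\qquad
\abs f_\rho=\sum_ke^{-\rho k_1+r\abs{k'}_1}\abs{f_k},
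\]
where $\abs{k'}_1$ is the $\ell^1$ norm of the vector $k'$. Thus $\Tr_\rho$ is the translation $x_1\mapsto x_1+i\rho$. The space $X=\{f:\abs f_0<\infty\}$ is a Banach algebra, and
\[
\abs{fg}_\rho\le\abs f_\rho\abs g_\rho,\qquad
\abs{E_Kf}_\rho=e^{-\rho K}\abs f_\rho,\qquad
\norm{\Tr_\rho f}\le\abs{\Tr_\rho f}_0=\abs f_\rho .
\]
For $\rho\le\rho'$ one has
\begin{equation}\label{eq:mono}
\begin{aligned}
\abs f_{\rho'}&\le e^{(\rho'-\rho)J}\abs f_\rho&&\text{if $f$ has only modes with }k_1\ge-J,\\
\abs f_{\rho}&\le e^{-(\rho'-\rho)J}\abs f_{\rho'}&&\text{if $f$ has only modes with }k_1\le-J.
\end{aligned}
\end{equation}
For $f\in A_R$ and $0\le\rho\le r_4$, Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
e^{-\rho k_1+r\abs{k'}_1}\abs{f_k}\le e^{-\sigma\abs k_1}\norm f_{A_R}.
\end{equation}

We shall need the equation
\begin{equation}\label{eq:V}
\dd y=(\Delta y-Vy)\dd t+by\dd W\quad\text{on }[s,s'],\qquad y(s)=v,
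\end{equation}
when $V$ and $v$ are only formal series, $V$ being progressively measurable. A \emph{line} is a function $\rho(t)=\rho(s)-2\kappa(t-s)$. Once a line is chosen we write $\tilde f(t)=\Tr_{\rho(t)}f(t)$. The line is \emph{admissible} if the Fourier coefficients of $\tilde V$ and $\tilde b$ are bounded in $\ell^1$ uniformly in $(\omega,t)$, and $\Tr_{\rho(s)}v\in L^2_{\F_s}(\Omega;L^2)$. On an admissible line we define the solution $y$ of \eqref{eq:V} through the well posed problem
\begin{equation}\label{eq:transl}
\dd\tilde y=(\Delta\tilde y-2i\kappa\,\partial_1\tilde y-\tilde V\tilde y)\dd t+\tilde b\tilde y\dd W,\qquad\tilde y(s)=\Tr_{\rho(s)}v .
\end{equation}

\begin{lemma}[Independence of the line]\label{lem:line}
All admissible lines define the same series $y$. If the line $\rho=0$ is admissible, this series is the usual solution of \eqref{eq:V}.
\end{lemma}

\begin{proof}
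The solution of \eqref{eq:transl} is the limit in $C([s,s'];L^2(\Omega;L^2))$ of the Picard iterates of its mild formulation. The convolutions that give the Fourier coefficients of $\tilde V\tilde y$ and $\tilde b\tilde y$ converge absolutely. The weight $e^{-\rho k_1}$ is multiplicative in $k$, and
\[
e^{-\rho(t)k_1}e^{-\abs k^2(t-t')}=e^{(-\abs k^2+2\kappa k_1)(t-t')}e^{-\rho(t')k_1}.
\]
By induction, the iterates on any admissible line are the images under $\Tr_{\rho(t)}$ of the coefficientwise Picard iterates of \eqref{eq:V}. These do not involve the line, so neither does their limit.
\end{proof}

The next estimate is a forward form of the analytic energy estimate of \cite{LW}.

\begin{lemma}[Return to the real torus]\label{lem:return}
Let $a,b\in\A_\varrho$, $0\le\rho_0<\varrho$, $0\le s<T$ and $v\in L^2_{\F_s}(\Omega;L^2)$. Then
\[
\E\norm{U_a(T,s)v}^2\le\exp\Big(\frac{\varrho^2}{2(T-s)}+\big(2\norm a_{\A_\varrho}+\norm b^2_{\A_\varrho}\big)T\Big)\E\norm{\Tr_{\rho_0}v}^2 .
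\]
\end{lemma}

\begin{proof}
We may assume that the right hand side is finite. Use the line with $\rho(s)=\rho_0$ and $\rho(T)=0$, so that $2\kappa=\rho_0/(T-s)$. The symbol of $\Delta-2i\kappa\partial_1$ is at most $\kappa^2$. The functions $\tilde a$ and $\tilde b$ are bounded by $\norm a_{\A_\varrho}$ and $\norm b_{\A_\varrho}$. It\^o's formula for $\norm{\tilde y}^2$ and Gronwall's lemma give the claim, since $\tilde y(T)=y(T)$.
\end{proof}

\subsection{Factoring out the noise}

Consider an admissible line with values in $[0,r_4]$ for which $\kappa=K$ is a nonnegative integer. If $y$ is a constant multiple of $e^{-K^2(t-s)}E_Kw$, then \eqref{eq:transl} becomes
\begin{equation}\label{eq:frame}
\dd\tilde w=(\Delta\tilde w-\tilde V\tilde w)\dd t+\tilde b\tilde w\dd W .
\end{equation}
The large parameter $K$ no longer appears in the operator. With the line we associate
\[
G(t)=\int_s^t\tilde b\dd W,\qquad [G]=\sum_k(1+\abs k^2)e^{r\abs{k'}_1}\abs{G_k},
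\]
so that $\abs{e^{\pm G}}_0\le e^{[G]}$. By It\^o's formula, $\psi=e^{-G}\tilde w$ solves, path by path,
\begin{equation}\label{eq:path}
\partial_t\psi=\Delta\psi+2\operatorname{div}(\psi\nabla G)+\big(\nabla G\cdot\nabla G-\Delta G-\tfrac12\tilde b^2\big)\psi-\tilde V\psi .
\end{equation}

\begin{lemma}[Tail bound and pathwise estimates]\label{lem:path}
Let $I=[t_1,t_1+\tau]\subset[s,s']$.
\begin{enumerate}
\item For every $\ell\ge0$,
\[
\PP\Big(\sup_{t\in I}\,[G(t)-G(t_1)]\ge\ell\ \Big|\ \F_{t_1}\Big)\le Ce^{-c\ell^2/\tau}.
\]
\item Let $G$ be any continuous path with $[G]\le\lambda$ on $I$, and let $\abs{\tilde V-\tilde a_0}_0\le2$ on $I$. Assume that $\gamma=\tau^{1/2}(1+\lambda)\le c$. For $\psi(t_1)\in X$, equation \eqref{eq:path} has a unique solution in $C(I;L^2)$. It belongs to $C(I;X)$ and satisfies
\begin{equation}\label{eq:pathest}
\abs{\psi(t)}_0\le2\abs{\psi(t_1)}_0,\qquad
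\big|\psi(t)-e^{(t-t_1)\Delta}\psi(t_1)\big|_0\le C\gamma\abs{\psi(t_1)}_0 .
\end{equation}
The solutions for two such potentials $\tilde V$, $\tilde V'$ differ in $C(I;X)$ by at most $4\tau\abs{\psi(t_1)}_0\sup_I\abs{\tilde V-\tilde V'}_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Step 1. By \eqref{eq:cauchy}, the martingale $M_k=(1+\abs k^2)e^{r\abs{k'}_1}(G_k-G_k(t_1))$ has an integrand bounded by $Ce^{-\sigma\abs k_1/2}$. Let $\pi_k$ be proportional to $e^{-\sigma\abs k_1/4}$, with $\sum_k\pi_k=1$. The exponential martingale inequality for the real and imaginary parts gives
\[
\PP\Big(\sup_I\abs{M_k}\ge\pi_k\ell\ \Big|\ \F_{t_1}\Big)\le4\exp\big(-c\,e^{\sigma\abs k_1/2}\ell^2/\tau\big).
\]
Summing over $k$ proves (1) when $c\ell^2\ge\tau$, and the other case is trivial. Moreover $\sum_k\sup_I\abs{M_k}<\infty$ almost surely, so $G$ is continuous in the norm $[\cdot]$.

Step 2. On both $X$ and $L^2$, the operator $e^{t\Delta}$ is a contraction and $e^{t\Delta}\partial_j$ has norm at most $t^{-1/2}$. Write \eqref{eq:path} in the Duhamel form $\psi=e^{(t-t_1)\Delta}\psi(t_1)+\mathcal D\psi$. On $C(I;X)$ and on $C(I;L^2)$ the linear operator $\mathcal D$ has norm at most
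\[
C\big(\tau^{1/2}\lambda+\tau(1+\lambda^2)\big)\le C\gamma\le\tfrac12 .
\]
This gives existence, uniqueness and \eqref{eq:pathest}. The difference of the solutions for $\tilde V$ and $\tilde V'$ satisfies the same Duhamel equation with a free term of norm at most $2\tau\abs{\psi(t_1)}_0\sup_I\abs{\tilde V-\tilde V'}_0$. The last assertion follows.
\end{proof}

\subsection{One change of frequency}

Fix an integer $N$, on which the constants may now depend. A \emph{profile} is a trigonometric polynomial $\zeta$ of degree at most $N$ with $\abs\zeta_\rho\le1$ for $0\le\rho\le R$. The constant $1$ is a profile. A \emph{wave of frequency $K$ and amplitude $\Lambda>0$} is a function
\[
\Lambda E_Kw\qquad\text{with}\qquad\abs{w-1}_{r_2}\le\tfrac18,\quad\abs{w-1}_{r_3}\le\tfrac18 .
\]
For a large integer $K$ put
\[
\tau_K=\frac{\sigma}{2K},\qquad\lambda_K=\frac{K^{1/2}}{(\log K)^{1/4}} .
\]
We call the procedure of the next lemma a \emph{cycle}. The solution first evolves freely for a time $\tau_K$. We then observe the size $\lambda$ of the noise, and act for a time $K^{-3}$.

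\begin{lemma}[One cycle]\label{lem:cycle}
Let $K$ be sufficiently large, and put $s_1=s+\tau_K$ and $s_2=s_1+K^{-3}\le T$. Let $y(s)\in L^2_{\F_s}(\Omega;L^2)$ be almost surely a wave of frequency $K$ and amplitude $\Lambda$. There is an $\F_{s_1}$-measurable random variable $\lambda\ge0$ with
\begin{equation}\label{eq:tail}
\PP(\lambda\ge\ell\mid\F_s)\le Ce^{-cK\ell^2}\qquad(\ell\ge0)
\end{equation}
and with the following property. Put
\[
J=\big\lceil6\sigma^{-1}\max\{\lambda,\log K\}\big\rceil .
\]
On $\{\lambda\le\lambda_K\}$ let an integer $L$ with $3J\le L\le K$ and a profile $\zeta$ be given, both $\F_{s_1}$-measurable. Then there are a real field $p\in\A_r$, supported in $s_1\le t\le s_2$ and with $\norm p_{\A_r}\le24/K$, and an event $S\in\F_{s_2}$ contained in $\{\lambda\le\lambda_K\}$, such that $y(s_2)=U_{a_0+p}(s_2,s)y(s)$ has these properties.
\begin{enumerate}
\item On $S$ one has $y(s_2)=\Lambda'E_{K-L}w'$, where $\abs{w'-\zeta}_{r_j}\le CK^{-1/4}$ for $j=2,3$ and
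\begin{equation}\label{eq:amp}
\log\frac{\Lambda}{\Lambda'}=\frac{\sigma K}{2}+r_1L+\sigma J+\frac{(K-L)^2}{K^3}.
\end{equation}
\item With $\rho_K=r_1-2K^{-2}$,
\[
\PP(S^c\mid\F_s)+\Lambda^{-2}\,\E\big[\chi_{S^c}\norm{\Tr_{\rho_K}y(s_2)}^2\,\big|\,\F_s\big]\le C\exp\Big(-\frac{cK^2}{\sqrt{\log K}}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y(t)=\Lambda e^{-K^2(t-s)}E_Kw(t)$.

Step 1. On $[s,s_1]$ the potential is $a_0$. Consider the two lines $r_j-2K(t-s)$, $j=2,3$. At time $s_1$ they reach $r_1$ and $r_2$. Let $\lambda$ be the larger of the two values of $\sup_{[s,s_1]}[G]$. Lemma \ref{lem:path}(1) gives \eqref{eq:tail}.

If $\lambda>\lambda_K$ we put $p=0$. Until Step 5 we work on $\{\lambda\le\lambda_K\}$. There $\tau_K^{1/2}(1+\lambda)\le C(\log K)^{-1/4}$. Since $e^{t\Delta}1=1$, estimate \eqref{eq:pathest} gives $\abs{\psi(s_1)-1}_0\le1/4$ on both lines when $K$ is large. Hence
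\begin{equation}\label{eq:w1}
\abs{w(s_1)}_{r_1}\le2e^\lambda,\qquad\abs{w(s_1)}_{r_2}\le2e^\lambda .
\end{equation}
From now on $\rho$, $G$, $\psi$ and the tilde refer to the lower line $\rho(t)=r_2-2K(t-s)$, continued up to $s_2$. On $[s_1,s_2]$ it satisfies $r\le\rho_K\le\rho(t)\le r_1$.

Step 2. Write $w(s_1)=h+g$, where $h$ contains the modes with $k_1>-J$ and $g$ those with $k_1\le-J$. Put $\mu=e^{-r_1L-\sigma J}$ and split
\[
w(s_1)=w^\sharp+w^\flat,\qquad w^\sharp=h+\mu E_{-L}\zeta,\qquad w^\flat=g-\mu E_{-L}\zeta .
\]
We shall keep $w^\sharp$ and remove $w^\flat$. By \eqref{eq:mono} and \eqref{eq:w1}, $\abs{w^\flat}_{r_1}\le3e^{\lambda-\sigma J}$. Since $\sigma J\ge2\lambda+4\log K$, the function $\psi^\flat(s_1)=e^{-G(s_1)}\Tr_{r_1}w^\flat$ satisfies
\begin{equation}\label{eq:flat}
\abs{\psi^\flat(s_1)}_0\le3K^{-4}.
\end{equation}
For $\rho'\ge r_2$, the same two estimates and $L-J\ge2J$ give
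\begin{equation}\label{eq:sharp}
\abs{\mu^{-1}E_Lw^\sharp-\zeta}_{\rho'}=\mu^{-1}e^{-\rho'L}\abs h_{\rho'}
\le2e^{\lambda+\sigma J-(\rho'-r_1)(L-J)}\le2K^{-4}.
\end{equation}

Step 3. We construct $p$. For $F\in C([s_1,s_2];X)$ let $\Pi F$ be the part of $F$ with $k_1<0$, and define
\[
\phi=\Tr_{-\rho(t)}\Pi F,\qquad p=\phi+\bar\phi,\qquad\tilde q=\tilde p-F,\qquad q=\Tr_{-\rho(t)}\tilde q .
\]
These maps are real-linear in $F$, and $p$ is real. Since $\rho(t)\ge r$, we have $\sum_ke^{r\abs k_1}\abs{\phi_k}\le\abs F_0$. The coefficients of $\Tr_{\rho(t)}\bar\phi$ are $e^{-2\rho(t)k_1}\overline{F_{-k}}$ for $k_1>0$ and vanish otherwise. Also $\tilde q=\Tr_{\rho(t)}\bar\phi-(F-\Pi F)$. Therefore
\begin{equation}\label{eq:pq}
\norm p_{A_r}\le2\abs F_0,\qquad\abs{\tilde p}_0\le2\abs F_0,\qquad\abs{\tilde q}_0\le\abs F_0,
\end{equation}
and $q$ has only modes with $k_1\ge0$.

Let $\theta$ be the first time in $[s_1,s_2]$ at which $[G-G(s_1)]=1$, with $\theta=s_2$ if there is none. Consider \eqref{eq:path} on $[s_1,s_2]$ with $G$ stopped at $\theta$. For $\sup\abs F_0\le1$, let $\psi$ be its solution with potential $\tilde a_0+\tilde p$ and datum $\psi(s_1)$. Let $\psi^\flat$ be its solution with potential $\tilde a_0+\tilde q$ and datum $\psi^\flat(s_1)$. Lemma \ref{lem:path}(2) applies with $\tau=K^{-3}$ and $\gamma\le C/K$. With \eqref{eq:flat} it gives
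\[
\abs{\psi-1}_0\le\tfrac12,\qquad\abs{\psi^{-1}}_0\le2,\qquad\abs{\psi^\flat}_0\le6K^{-4}.
\]
It also shows that $\psi$ and $\psi^\flat$ are Lipschitz functions of $F$, with constants $CK^{-3}$ and $CK^{-7}$. Hence $F\mapsto K^3\psi^\flat/\psi$ maps the unit ball of $C([s_1,s_2];X)$ into the ball of radius $12/K$, with Lipschitz constant $CK^{-4}$. Let $F$ be its fixed point, so that
\begin{equation}\label{eq:fix}
F\psi=K^3\psi^\flat .
\end{equation}
The iterates starting from $F=0$ are adapted, and so is $F$. We take the corresponding $p$ and $q$ up to time $\theta$ and put $p=q=0$ afterwards. By \eqref{eq:pq}, $\norm p_{\A_r}\le24/K$.

Step 4. The lower line is admissible for the potential $a_0+p$. By Lemma \ref{lem:line} and uniqueness for \eqref{eq:path}, the actual solution satisfies $\tilde w=e^G\psi$ on $[s_1,\theta]$. The lower line is also admissible for the problem \eqref{eq:V} on $[s_1,s_2]$ with potential $a_0+q$ and datum $\Lambda e^{-K^2\tau_K}E_Kw^\sharp$. Let $y^\sharp$ be its solution.

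Put $\beta(t)=1-K^3(t-s_1)$. Insert $\psi-\beta\psi^\flat$ into \eqref{eq:path} with potential $\tilde a_0+\tilde q$. Since $\tilde p=\tilde q+F$, the remainder is $-F\psi-\beta'\psi^\flat$, which vanishes by \eqref{eq:fix}. The value of $\psi-\beta\psi^\flat$ at $s_1$ is $e^{-G(s_1)}\Tr_{r_1}w^\sharp$. Thus $\psi-\beta\psi^\flat$ represents $y^\sharp$ on $[s_1,\theta]$ in the same way as $\psi$ represents $y$. As $\beta(s_2)=0$,
\begin{equation}\label{eq:glue}
y(s_2)=y^\sharp(s_2)\qquad\text{on }\{\theta=s_2\}.
\end{equation}

We estimate $y^\sharp$ on two new lines. The integer $K'=K-L$ is $\F_{s_1}$-measurable and takes finitely many values, so we may treat it as fixed. For $j=2,3$ put $\rho'_j(t)=r_j+2K'(s_2-t)$ on $[s_1,s_2]$, and let $G_j'$ be the associated martingale, started at $s_1$. These lines lie in $[r_2,r_4]$. Since $q$ has only modes with $k_1\ge0$, \eqref{eq:mono} gives $\abs q_{\rho'_j(t)}\le\abs{\tilde q}_0\le1$. Together with \eqref{eq:sharp} this shows that both lines are admissible for $y^\sharp$. Write
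\[
y^\sharp(t)=\Lambda\mu\,e^{-K^2\tau_K}e^{-K'^2(t-s_1)}E_{K'}w'(t),\qquad w'(s_1)=\mu^{-1}E_Lw^\sharp,
\]
and define
\[
S=\{\lambda\le\lambda_K\}\cap\{\theta=s_2\}\cap\Big\{\sup_{[s_1,s_2]}[G'_j]\le K^{-1/4}\text{ for }j=2,3\Big\}.
\]
On $S$ we have $\abs{e^{G_j'}-1}_0\le2K^{-1/4}$. Hence \eqref{eq:pathest} and \eqref{eq:sharp} give
\[
\Big|\Tr_{r_j}w'(s_2)-e^{K^{-3}\Delta}\Tr_{\rho_j'(s_1)}\zeta\Big|_0\le CK^{-1/4}.
\]
The degree of $\zeta$ is at most $N$ and $\rho'_j(s_1)-r_j\le2K^{-2}$. So the subtracted term differs from $\Tr_{r_j}\zeta$ by at most $CK^{-2}$ in $X$. With \eqref{eq:glue} this proves (1).

Step 5. By \eqref{eq:tail} and Lemma \ref{lem:path}(1),
\[
\PP(S^c\mid\F_s)\le Ce^{-cK\lambda_K^2}+Ce^{-cK^{5/2}}\le C\exp\big(-cK^2/\sqrt{\log K}\big).
\]
On the lower line, $\tilde w$ solves \eqref{eq:frame} on $[s,s_2]$ with coefficients bounded by $C$ on the whole probability space. It\^o's formula therefore gives $\E[\norm{\tilde w(s_2)}^4\mid\F_s]\le C$. Since $\norm{\Tr_{\rho_K}y(s_2)}\le\Lambda\norm{\tilde w(s_2)}$, assertion (2) follows from the Cauchy--Schwarz inequality.
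\end{proof}

We say that the cycle \emph{succeeds} on $S$ and \emph{fails} on $S^c$. For large $K$, a successful cycle with profile $1$ ends with a wave of frequency $K-L$ and amplitude $\Lambda'$. The lemma can be applied separately on each event of a finite $\F_s$-measurable partition. It can therefore be iterated with adapted choices of $s$, $K$ and $\Lambda$ that take finitely many values.

\subsection{Steering by a small potential}

\begin{proposition}[Reaching one target]\label{prop:steer}
Let $0<r<R$, $a_0,b\in\A_R$, $t_0\in[0,T)$, $\xi\in\HH$ and $\varepsilon>0$. For every sufficiently large integer $K_0$ there are $\Lambda_0>0$ and $p\in\A_r$ such that
\[
\norm p_{\A_r}<\varepsilon,\qquad\norm{\Lambda_0U_{a_0+p}(T,t_0)\cos(K_0x_1)-\xi}_\HH<\varepsilon .
\]
\end{proposition}

\begin{proof}
The real trigonometric polynomials whose coefficients are bounded and $\F_t$-measurable for some $t<T$ are dense in $\HH$. After an approximation and a scaling, we may assume that $\xi$ is a real $\F_{t_*}$-measurable profile, for some $N$ and some $t_*\in(t_0,T)$. The mild formulation gives $\norm{U_{a_0}(T,t)\xi-\xi}_\HH\le C(T-t)^{1/2}$ for $t\ge t_*$. Increasing $t_*$, we may assume that
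\begin{equation}\label{eq:short}
\norm{U_{a_0}(T,t)\xi-\xi}_\HH\le\varepsilon/2\qquad\text{for }t_*\le t\le T .
\end{equation}
The coefficients and $\xi$ are real. It is thus enough to approximate $\xi$ by the solution $y$ with $y(t_0)=\Lambda_0E_{K_0}$, and then to take real parts.

Step 1. We fix a deterministic schedule. Put
\[
t_{i+1}=t_i+\tau_{K_i}+K_i^{-3},\qquad L_i=\lceil1000\,\sigma^{-1}\log K_i\rceil,\qquad K_{i+1}=K_i-L_i
\]
for $i<m$, where $m$ is the first index with $t_m\ge t_*$. As long as $K_i$ exceeds a fixed constant,
\[
\log\log K_i-\log\log K_{i+1}\le\frac{L_i}{K_{i+1}\log K_{i+1}}\le\frac C{K_i}\le C(t_{i+1}-t_i).
\]
By induction, for large $K_0$ the index $m$ is well defined and
\[
\log\log K_m\ge\log\log K_0-C(T+1).
\]
In particular $K_m\to\infty$ as $K_0\to\infty$. For the last cycle we put $L_m=K_m$ and $t_{m+1}=t_m+\tau_{K_m}+K_m^{-3}$. Then $t_{m+1}\to t_*$.

Set $\Lambda_{m+1}=1$. Define $\Lambda_m,\dots,\Lambda_0$ by letting $\log(\Lambda_i/\Lambda_{i+1})$ be the right hand side of \eqref{eq:amp} with $K=K_i$, $L=L_i$ and $J=\lceil6\sigma^{-1}\log K_i\rceil$. This number is at most $\sigma K_i$ for $i<m$, and at most $CK_m$ for $i=m$. Since $K/\log K$ is increasing for large $K$,
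\[
\sum_{j=i}^{m-1}K_j\le\frac{\sigma K_i}{1000\log K_i}\sum_{j=i}^{m-1}L_j\le\frac{\sigma K_i^2}{1000\log K_i}.
\]
Consequently, for large $K_0$,
\begin{equation}\label{eq:size}
\log\Lambda_i\le\frac{\sigma^2K_i^2}{500\log K_i}\qquad(0\le i\le m).
\end{equation}

Step 2. We define $p$ by running cycles one after another from time $t_0$. Suppose that $y(t_i)$ is a wave of frequency $K_i$ and amplitude $\Lambda_i$, as it is for $i=0$. If $\lambda\le\log K_i$ in cycle $i$, we choose $L=L_i$, with profile $1$ for $i<m$ and profile $\xi$ for $i=m$. This choice satisfies $3J\le L\le K_i$. If moreover the cycle succeeds, we call it \emph{regular}. After a regular cycle with $i<m$, the state $y(t_{i+1})$ is a wave of frequency $K_{i+1}$ and amplitude $\Lambda_{i+1}$, and we continue. After a regular cycle with $i=m$ we stop.

If $\lambda>\log K_i$ in cycle $i$, we give up the target and only try to make the solution small. We run
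\[
M_i=\Big\lfloor\frac{\sigma K_i}{100\log K_i}\Big\rfloor
\]
cycles, counting cycle $i$, each with $L=3J$ and profile $1$, and then we stop. We stop earlier if the frequency falls below $K_i/2$. In every situation we stop at the end of a cycle that fails. After stopping we put $p=0$.

Every cycle starts at a frequency of at least $K_m/2$, so $\norm p_{\A_r}\le48/K_m$. The procedure ends no later than $t_{m+1}+C/\log K_m$, which is less than $(t_*+T)/2$ for large $K_0$. The end time takes finitely many values, and afterwards the potential is $a_0$. Lemma \ref{lem:return} therefore applies from the end time with a uniform constant.

Step 3. Let $B_i$ be the event that cycle $i$ is the first one that is not regular. Write $K=K_i$ and $M=M_i$. We claim that
\begin{equation}\label{eq:bad}
\PP(B_i)+\E\big[\chi_{B_i}\norm{y(T)}^2\big]\le Ce^{-cK}.
\end{equation}
The bound for $\PP(B_i)$ follows from \eqref{eq:tail} and Lemma \ref{lem:cycle}(2). On $B_i$, at most $M$ cycles are run from time $t_i$ on. They start at frequencies in $[K/2,K]$ and at amplitudes not exceeding $\Lambda_i$. The procedure can end in three ways.

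In the first case a cycle fails. By Lemma \ref{lem:cycle}(2), Lemma \ref{lem:return} and \eqref{eq:size}, this contributes at most
\[
CM\Lambda_i^2\exp\big(-cK^2/\sqrt{\log K}\big)\le Ce^{-K}
\]
to the expectation in \eqref{eq:bad}.

In the second case the frequency falls below $K/2$ after a successful cycle. Let $\lambda^{(1)},\dots,\lambda^{(M)}$ be the values of $\lambda$ in cycle $i$ and in the following cycles with $L=3J$, with the value zero for cycles that are not run. The total loss of frequency is at most
\[
\sum_{l=1}^M\Big(\frac{18}\sigma\big(\lambda^{(l)}+\log K\big)+3\Big)\le\frac{18}\sigma\sum_{l=1}^M\lambda^{(l)}+\frac K4 .
\]
So this case requires $\sum_l\lambda^{(l)}\ge\sigma K/72$. By \eqref{eq:tail}, the conditional expectation of $e^{K\lambda^{(l)}}$ at the start of its cycle is at most $e^{CK}$. Successive conditioning and Markov's inequality bound the probability of this case by
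\[
\exp\big(CKM-\sigma K^2/72\big)\le e^{-cK^2}.
\]
At the end time $\norm{\Tr_{r_2}y}\le2\Lambda_i$. By Lemma \ref{lem:return} and \eqref{eq:size}, the contribution is at most $C\Lambda_i^2e^{-cK^2}\le Ce^{-K}$.

In the third case all $M$ cycles succeed and the frequency remains at least $K/2$. By \eqref{eq:amp}, each cycle lowers the logarithm of the amplitude by at least $\sigma K/4$. For large $K$, the total $M\sigma K/4\sim\sigma^2K^2/(400\log K)$ exceeds the bound \eqref{eq:size}. The final amplitude is then at most $1$, and $\norm{\Tr_{r_2}y}\le2e^{-r_2K/2}$ at the end time. By Lemma \ref{lem:return} the contribution is at most $Ce^{-r_2K}$. This proves \eqref{eq:bad}.

Step 4. Let $B=\bigcup_{i\le m}B_i\in\F_{t_{m+1}}$. The $K_i$ are distinct integers not smaller than $K_m$, and $\norm\xi\le1$. Hence \eqref{eq:bad} gives
\[
\E\big[\chi_B\norm{y(T)-\xi}^2\big]\le Ce^{-cK_m}.
\]
Outside $B$ every cycle is regular. Since $L_m=K_m$ and $\Lambda_{m+1}=1$, Lemma \ref{lem:cycle}(1) gives $\abs{y(t_{m+1})-\xi}_{r_2}\le CK_m^{-1/4}$ there. By Lemma \ref{lem:return},
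\[
\E\big[\chi_{B^c}\norm{y(T)-U_{a_0}(T,t_{m+1})\xi}^2\big]\le CK_m^{-1/2}.
\]
With \eqref{eq:short} we obtain $(\E\norm{y(T)-\xi}^2)^{1/2}\le\varepsilon/2+CK_m^{-1/4}$. As $K_m\to\infty$ with $K_0$, both required inequalities hold for large $K_0$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:dense}}

\begin{proof}
Let $\Xi$ be a countable dense subset of $\HH$. For $s\in\Sigma$, $\xi\in\Xi$ and $j\ge1$, let $\mathcal O(s,\xi,j)$ be the set of all $a\in\A_r^0$ such that
\[
\norm{\Lambda U_a(T,s)\cos(Kx_1)-\xi}_\HH<1/j
\]
for some $\Lambda>0$ and some integer $K\ge j$. By the energy estimate, the map $a\mapsto U_a(T,s)v\in\HH$ is continuous on $\A_r^0$ for each real $v\in L^2$. Hence $\mathcal O(s,\xi,j)$ is open.

Let $a_0\in\A_R$ and $r<r'<R$. Proposition \ref{prop:steer}, with $r'$ in place of $r$, gives fields $p\in\A_{r'}\subset\A^0_r$ of arbitrarily small norm with $a_0+p\in\mathcal O(s,\xi,j)$. Since $\A_R$ is dense in $\A^0_r$, so is $\mathcal O(s,\xi,j)$. By Baire's theorem, the intersection $\mathcal G$ of these countably many sets is a dense $G_\delta$ set. It has the stated property.
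\end{proof}

\subsection{Proof of Theorem \ref{thm:unique}}

\begin{proof}
By \eqref{eq:dual} with $u=0$,
\[
\E\langle U_a(T,s)\cos(Kx_1),\eta\rangle=\langle\cos(Kx_1),\E z(s)\rangle=0
\]
for all large $K$. By Theorem \ref{thm:dense}, $\eta$ is orthogonal to a dense subset of $\HH$. Thus $\eta=0$, and $(z,Z)=0$ by uniqueness for \eqref{eq:bwd}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}
If $\abs D=0$, the control has no effect and approximate controllability fails. Assume $\abs D>0$. By linearity it suffices to treat $y_0=0$. Let $\eta\in\HH$ be orthogonal to the states reached with the class of controls under consideration, and let $(z,Z)$ solve \eqref{eq:bwd}. We must show that $\eta=0$.

Step 1. We first recover the spatial analyticity of $z$, known from \cite{LW,LiuWu}. Fix $t<T$ and let $z_k$ be the Fourier coefficients of $z(t)$. By the complexification of \eqref{eq:dual} and Lemma \ref{lem:return} with $\varrho=r$ and $\rho_0=r/2$,
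\[
\E\abs{z_k}^2=\E\big\langle U_a(T,t)(z_ke^{ik\cdot x}),\eta\big\rangle\le C_te^{-rk_1/2}\big(\E\abs{z_k}^2\big)^{1/2}\norm\eta_\HH .
\]
The same argument applies with any of the coordinates $\pm x_j$ in place of $x_1$. Therefore $(\E\abs{z_k}^2)^{1/2}\le C_te^{-r\abs k_\infty/2}\norm\eta_\HH$. It follows that $\E z(t)$ is real analytic and that $z(t)$ is almost surely real analytic.

Step 2. For adapted controls, take $u=\chi_Dz$ in \eqref{eq:dual}. This gives $z=0$ almost everywhere on $\Omega\times D$. By Fubini's theorem there is $t\in(0,T)$ such that $z(t)$ vanishes almost surely on a subset of $\T^n$ of positive measure. Step 1 gives $z(t)=0$. Uniqueness for \eqref{eq:bwd} on $[0,t]$ gives $z(0)=0$. Since $0\in\Sigma$, Theorem \ref{thm:unique} yields $\eta=0$. This proves (1).

Step 3. For deterministic controls, take $u=\chi_D\E z$ in \eqref{eq:dual}. This gives $\E z=0$ almost everywhere on $D$. By Step 1, $\E z(t)=0$ for almost every $t$ at which the slice of $D$ has positive measure. By \eqref{eq:near}, such times accumulate at $s$. The map $t\mapsto\E z(t)$ is continuous, so $\E z(s)=0$. Theorem \ref{thm:unique} yields $\eta=0$, which proves (2).
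\end{proof}

\subsection{Proof of Proposition \ref{prop:rigid}}

\begin{proof}
Up to a null set, $D\subset\T^n\times(0,t_1)$ for some $t_1<T$. In each case we find $\eta\ne0$ that is orthogonal to all terminal states.

In case (1) we follow \cite{LiuWu}. Put $z=Z=0$ for $t\le t_1$, and for $t>t_1$ put
\[
Z=1,\qquad z(t)=W(t)-W(t_1)-\int_{t_1}^te^{-(t-s)\Delta}b(s)\dd s .
\]
The integral is well defined because $b$ has bounded degree. The pair solves \eqref{eq:bwd} with $a=0$ and $\eta=z(T)$. Since $Z\ne0$, uniqueness gives $\eta\ne0$. By \eqref{eq:dual}, $\E\langle y(T),\eta\rangle=0$ for every $y_0$ and $u$.

In case (2), let $\nu_0\le\nu_1\le\cdots$ be the eigenvalues of $H=-\partial_x^2+a$, and let $\varphi_0$ be a real eigenfunction for $\nu_0$. One has $\nu_j\ge cj^2$ for large $j$. By M\"untz's theorem there is a nonzero real $f\in L^2(t_1,T)$ orthogonal to all the functions $e^{-\nu_js}$. Put
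\[
\eta=\varphi_0\int_{t_1}^Te^{\nu_0(T-s)}f(s)\dd W(s)\ne0 .
\]
The control vanishes after $t_1$. Hence $\E y(s)=e^{-(s-t_1)H}\E y(t_1)$ for $s\ge t_1$, and
\[
y(T)=e^{-(T-t_1)H}y(t_1)+\int_{t_1}^Te^{-(T-s)H}by(s)\dd W(s).
\]
It\^o's isometry gives
\[
\E\langle y(T),\eta\rangle=\int_{t_1}^Tf(s)\big\langle e^{-(s-t_1)H}\E y(t_1),b\varphi_0\big\rangle\dd s .
\]
Expanding in the eigenfunctions of $H$ shows that this integral is zero.
\end{proof}

\end{document}
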